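# A Minimax Theory for Robust Few Shot Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust few-shot learning aims to solve clean test tasks after meta-training on out-of-distribution (OOD) tasks and noisy labels, with the help of a small clean validation set. We determine the minimax excess risk of this problem up to universal constants. Label noise turns out to be much more harmful than in supervised learning. If each training task has $m$ noisy examples, then competing with the best $n$-shot learner in a class costs $\Theta(n^2/m)$ extra test shots, even when the noise is uniform and its rate is known. Adding training tasks does not reduce this cost until their number is exponential in $n^2/m$. Consequently, under a total labeling budget, noise lowers the exponent of the learning rate from $1/2$ to $1/4$. The result also identifies the role of the validation set: in the worst case, it complements the training tasks only by identifying the corruption mechanism. The proofs rest on a sharp information inequality between clean and noisy samples and on a wiretap construction.

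## 1 Introduction

Meta-learning methods such as MAML (Finn et al. 2017) use many past tasks to produce a learner that adapts to a new task from a few examples. Large collections of tasks are rarely clean. Killamsetty et al. (2022) study the setting in which corruption affects meta-training only: some tasks are OOD and some labels are wrong. Their algorithm, NestedMAML, learns task and instance weights from a few clean validation tasks. They compare it with a *skyline* that is told where the corruption is.

Their experiments treat the two corruptions separately, with different outcomes. With 90% OOD tasks from SVHN, NestedMAML reaches 57.9% 5-shot accuracy against a skyline of 57.8%. With 20% noisy labels, it reaches 55.2% 3-shot accuracy against 60.2%. Their theory concerns stationarity of the weights. It leaves open how close any method can come to the skyline, and how much validation data that requires.

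Supervised learning suggests that random label noise should be the easier corruption, because a corrected loss removes it at a constant-factor cost in samples. An example shows why few-shot learning is different. Suppose each task is a clinic, and a finding present in a handful of its $n$ cases indicates how its other cases should be classified. A clean support set shows the finding. Under label noise, the finding changes a label frequency by about $1/n$, so detecting it takes about $n^2$ examples *from the same clinic*. Examples from other clinics are a poor substitute, because their findings differ.

We prove that this effect can be exponentially severe, and that uniform label noise causes nothing worse.

**Our contributions are as follows.**

1. We give the minimax excess risk of robust few-shot learning, jointly in the noise rate, the OOD fraction, the task size, the numbers of training and validation tasks, and the complexities of the learner class and of the corruption (Theorems 1 and 2).
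2. We show that label noise costs $\Theta(n^2/m)$ test shots, and that removing this cost multiplies the number of tasks by $\exp(\Theta(n^2/m))$ (Theorems 2 and 3).
3. We show that the optimal rate in the total number of noisy labels is a fourth root (Corollary 1).

The results are information-theoretic and worst-case over learner classes. We do not claim an efficient algorithm, or a lower bound for any particular architecture.

## 2 Related Work

**Clean meta-learning.** Baxter (1997, 2000) showed that the cost of learning a shared bias is divided among the training tasks. Aliakbarpour et al. (2024) give distribution-free results with few examples per task, and Jeon et al. (2024) give a Bayesian analysis of in-context learning. Our terms of the form "complexity divided by number of tasks" are of this known type. We convert information into risk as in Xu and Raginsky (2022).

**Noisy labels.** Natarajan et al. (2013) and van Rooyen and Williamson (2015) correct a per-example loss for invertible noise, which changes only the constants in the usual bounds. Applied to a whole episode, this correction can have variance exponential in the number of shots. We start from the same correction. Ren et al. (2018) introduced the validation-based reweighting that NestedMAML extends. Hanashiro et al. (2026) show that bounded label noise makes multi-distribution learning harder. They do not consider transfer to an unseen clean task.

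**Corrupted tasks.** Charikar et al. (2017) introduced learning from a large untrusted sample and a small trusted one. Kong et al. (2020) and Tian et al. (2026) study parameter estimation from contaminated tasks. Our treatment of OOD tasks uses the classical fact that a mixture predicts a component of weight $\alpha$ with logarithmic regret at most $\ln(1/\alpha)$.

**Comparison of channels.** We use the less noisy order of Körner and Marton (1977), its $\chi^2$ criterion (Makur and Polyanskiy 2018), and tensorization against erasure channels (Polyanskiy and Wu 2017). The lower bound combines the wiretap coding idea of Wyner (1975) with the square-root scaling of covert communication (Bash et al. 2013). To our knowledge, Lemma 1, the label-noise term and the joint minimax rate are new.

## 3 Preliminaries

### 3.1 Notations

The input set $\mathcal X$ and label set $\mathcal Y$ are finite, and no bound depends on their sizes. A *task* is a distribution $P$ on $\mathcal X\times\mathcal Y$, and $Pf$ is the integral of $f$. Distributions over tasks are taken to be finitely supported. This loses nothing, since only finitely many of their moments matter. Entropy, mutual information $I$ and the divergence $\mathrm{KL}$ use natural logarithms. $\mathrm{TV}$ is total variation distance.

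*Uniform noise* $\Gamma_p$ replaces a label by a uniformly random one with probability $p$. We write $P_p$ for the resulting task. For $p\in[0,1)$ put
$$\kappa=\frac{p}{(1-p)^2}.$$

### 3.2 Few-Shot Learners and the Skyline

An *$n$-shot learner* $h$ maps $n$ labeled examples and a query input to a label. Its risk $\mathcal L_\Pi(h)$ is its error probability when $P\sim\Pi$ and the shots and the query are i.i.d. from $P$.

Let $\mathcal H$ be a known class of $n$-shot learners with $\ln|\mathcal H|\le D$, where $D\ge1$. For MAML, $\mathcal H$ has one member for each finite-precision initialization. The *skyline* is $\min_{h\in\mathcal H}\mathcal L_\Pi(h)$, the best risk attainable in $\mathcal H$ with unlimited clean tasks.

## 4 Methodology

### 4.1 Problem Formulation

An *annotator of level $p$* is a family $T=(T_x)_{x\in\mathcal X}$ of label confusion matrices such that $T_xR_x=\Gamma_p$ for some stochastic matrices $R_x$. This covers uniform noise with input-dependent rates at most $p$, combined with systematic label swaps. It also covers any invertible confusion matrices when $p$ is close enough to one, by taking $R_x=(1-p)T_x^{-1}+p\Gamma_1$.

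Let $\mathcal A$ be a known class of such annotators with $\ln|\mathcal A|\le K$. An *instance* consists of a target task distribution $\Pi$, an arbitrary OOD distribution $\nu$, and an annotator $T\in\mathcal A$. All three are unknown. The meta-learner receives:

- $M\ge1$ independent training tasks from $\alpha\Pi+(1-\alpha)\nu$, each with $m$ i.i.d. examples whose labels have passed through $T$;
- $N\ge0$ independent validation tasks from $\Pi$, each with $2n$ clean examples.

It then receives $n+r$ clean shots and a query from a new task $P\sim\Pi$, where $0\le r\le n$. It may predict in any way. Its *excess risk* is its error probability minus the $n$-shot skyline. Define
$$\mathcal E_r=\sup_{\mathcal X,\mathcal Y,\mathcal H,\mathcal A}\ \inf_{\text{meta-learners}}\ \sup_{\Pi,\nu,T}\ (\text{excess risk}).$$
The $r$ extra shots measure the price of corruption. Theorem 2 shows that they are necessary. Clearly $\mathcal E_r$ is nonincreasing in $m$ and $M$.

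### 4.2 Comparing Clean and Noisy Samples

The following inequality bounds what a clean test task can reveal that a noisy training task conceals.

**Lemma 1.** *Let a finite random variable $U$ and a task $P$ have any joint distribution. Given $(U,P)$, let $S\sim P^t$ and $Z\sim P_p^m$. If $m\ge8(1+\kappa)t$, then*
$$I(U;S)\le2I(U;Z)+\frac{64\kappa t^2}{m}.$$

The proof is in Appendix A. Appendix C shows that the additive term has the right order.

### 4.3 The Meta-Learner

Given a prior on instances, we use the following rule.

> **Algorithm 1**
> 1. Draw independent uniform indices $i\in\{0,\dots,M-1\}$, $j\in\{0,\dots,N\}$ and $s\in\{n+1,\dots,n+r\}$.
> 2. Let $W$ consist of $i$, $j$, the first $i$ training tasks and the first $j$ validation tasks.
> 3. Predict the most probable query label given $W$, the first $s-1$ shots and the query input.

We bound its excess risk uniformly over priors. The minimax theorem then gives one meta-learner with the same guarantee on every instance.

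### 4.4 Minimax Rates

Throughout this subsection, assume $m\ge16(1+\kappa)n$. Define
$$J=\frac{\kappa n^2}{m},\qquad 
\Lambda=\min\left\{\frac{D}{N+1},\ \ \frac{K}{N+1}+\frac{D}{\alpha M}+\ln\frac e\alpha+J\right\}.$$
Let $\Lambda^\circ$ be the same expression with $J$ deleted.

| Source of difficulty | Cost in extra shots |
|---|---|
| Using validation tasks alone | $D/(N+1)$ |
| Unknown annotator | $K/(N+1)$ |
| Finitely many training tasks | $D/(\alpha M)$ |
| OOD tasks | $\ln(e/\alpha)$ |
| Noisy labels | $\kappa n^2/m$ |

*Table 1: The terms of $\Lambda$.*

**Theorem 1 (upper bound).** *For $1\le r\le n$,*
$$\mathcal E_r\le12\sqrt{\Lambda/r}.$$

**Theorem 2 (lower bounds).** *Let $\lambda=\min\{\Lambda,n\}$ if $\alpha M\le De^{J/10^5}$, and let $\lambda=\min\{\Lambda^\circ,n\}$ otherwise. The following hold already for binary labels, with a universal constant $c>0$.*

1. *If $\lambda\ge2\cdot10^6$, or if $\alpha\le1/2$ and $n\ge96$, then $\mathcal E_r\ge c\sqrt{\lambda/n}$ for all $r\le n$.*
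2. *If $\lambda\ge2\cdot10^6$ and $r\le\lambda/40000$, then $\mathcal E_r>1/10$.*

Thus, when $\alpha M\le De^{J/10^5}$ and either condition of part 1 holds,
$$\boxed{\ \mathcal E_n=\Theta\!\left(\min\left\{1,\sqrt{\Lambda/n}\right\}\right).\ }$$
If moreover $\Lambda$ lies between a large constant and a small multiple of $n$, then $\Theta(\Lambda)$ extra shots are necessary and sufficient for excess risk $1/10$.

The exponential condition on $M$ is also of the right form.

**Theorem 3 (exponentially many tasks).** *For $1\le r\le n$,*
$$\mathcal E_r\le\sqrt{\frac{K/(N+1)+\ln(4/\alpha)}{2r}}+\frac{4e^{16J}}{\alpha}\sqrt{\frac DM}.$$

Together, the three theorems show that the boxed formula holds with $\Lambda^\circ$ in place of $\Lambda$ once $M\ge Dne^{32J}/\alpha^2$, again under either condition of Theorem 2(1). Proofs are in Appendices B and C. We have not optimized constants.

## 5 Consequences

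**Q1: Can more tasks compensate for noisy labels?** Take $\alpha=1$ and $K=N=0$, so that known label noise is the only corruption. Let $J$ be large and $D\ge J$. Then
$$\mathcal E_n=\Theta\left(\sqrt{\kappa n/m}\right)\qquad\text{for all }D\le M\le De^{J/10^5}.$$
The risk stays at the same order over an exponentially long range of $M$. For fixed $p>0$ and $m=O(n)$, it stays constant.

For $300\le r\le J/40000$, Theorems 2 and 3 show that excess risk $1/10$ takes $De^{\Theta(J)}$ tasks. Collecting larger tasks is far more effective, since the noise term is negligible once $m\ge\kappa n^2$.

**Q2: How should a labeling budget be spent?** Balancing $D/M$ against $J$ gives the following result, proved in Appendix D.

**Corollary 1.** *Fix $p\in(0,1)$, and let $\alpha=1$, $K=N=0$ and $D\ge n$. There is a constant $C_p$ such that, for every integer budget $B$ with $C_p\le B/D\le n$,*
$$\min_{Mm\le B}\mathcal E_n=\Theta_p\big((D/B)^{1/4}\big).$$
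*This rate is attained with $m=\lceil n\sqrt{B/D}\rceil$. For $p=0$, the same minimum is $O((D/B)^{1/2})$.*

**Q3: When is a small validation set useful?** Suppose the annotator is described by a few shared parameters, such as one noise rate from a finite grid for each cluster of inputs. Then $K\ll D$. If $\alpha$ is constant, $M\ge D$ and $J=O(1)$, about $K$ validation tasks give $\Lambda=O(1)$. The training tasks alone give order $K$, and those validation tasks alone give order $D/K$.

This supports the principle behind weight sharing in NestedMAML: validation data should be spent on a low-complexity description of the corruption. When $K=0$, in contrast, using the better of the two data sources alone is minimax optimal up to constants.

## 6 Conclusion

We determined the minimax cost of corrupted meta-training. OOD tasks cost logarithmically many test shots, and an unknown annotator can be identified from validation tasks. Label noise costs $\kappa n^2/m$ shots unless the number of tasks is exponential or the validation set suffices by itself. Efficient algorithms, rates for particular architectures and the exact exponent at which the noise term disappears remain open.

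## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman (2024). Metalearning with very few samples per task. COLT.
- Bash, Goeckel and Towsley (2013). Limits of reliable communication with low probability of detection on AWGN channels. IEEE JSAC.
- Baxter (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. Machine Learning.
- Baxter (2000). A model of inductive bias learning. JAIR.
- Charikar, Steinhardt and Valiant (2017). Learning from untrusted data. STOC.
- Fan (1953). Minimax theorems. PNAS.
- Finn, Abbeel and Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. ICML.
- Hanashiro, Shetty and Jaillet (2026). Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039.
- Jeon, Lee, Lei and Van Roy (2024). An information-theoretic analysis of in-context learning. ICML.
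- Kaas and Buhrman (1980). Mean, median and mode in binomial distributions. Statistica Neerlandica.
- Killamsetty, Li, Zhao, Iyer and Chen (2022). A nested bi-level optimization framework for robust few shot learning. AAAI; arXiv:2011.06782.
- Kong, Somani, Kakade and Oh (2020). Robust meta-learning for mixed linear regression with small batches. NeurIPS.
- Körner and Marton (1977). Comparison of two noisy channels. Topics in Information Theory.
- Makur and Polyanskiy (2018). Comparison of channels: Criteria for domination by a symmetric channel. IEEE Trans. Inf. Theory.
- Natarajan, Dhillon, Ravikumar and Tewari (2013). Learning with noisy labels. NeurIPS.
- Polyanskiy and Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. Convexity and Concentration.
- Ren, Zeng, Yang and Urtasun (2018). Learning to reweight examples for robust deep learning. ICML.
- Tian, Li and Avella Medina (2026). Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.
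- van Rooyen and Williamson (2015). Learning in the presence of corruption. arXiv:1504.00091.
- Wyner (1975). The wire-tap channel. Bell System Technical Journal.
- Xu and Raginsky (2022). Minimum excess risk in Bayesian learning. IEEE Trans. Inf. Theory.

# Supplementary Material

## A Proof of Lemma 1

We first show that a block of noisy examples is at least as informative as one slightly noisy example. We then remove the remaining noise and tensorize.

For $f:\mathcal X\times\mathcal Y\to\mathbb R$, let $\bar f(x)$ be the average of $f(x,\cdot)$ over labels. For $\delta\in[0,1)$, define a statistic of $b$ noisy examples $(x_i,\tilde y_i)$ by
$$F_\delta f=\frac1b\sum_{i=1}^b\left[\bar f(x_i)+\frac{1-\delta}{1-p}\big(f(x_i,\tilde y_i)-\bar f(x_i)\big)\right].$$

**Lemma 2.** *For every task $P$, under $P_p^b$ we have $\mathbb EF_\delta f=P_\delta f$. Moreover:*

1. *If $\delta=\kappa/(\kappa+b)$, then $\mathbb E(F_\delta f)^2\le P_\delta f^2$.*
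2. *$\mathbb E(F_0f)^2\le\mu_Pf^2$, where $\mu_P=(1+2\kappa/b)P+(2\kappa/b)P_1$.*

*Proof.* Let $d(x,y)$ be the average of $(f(x,y')-f(x,y))^2$ over $y'$. Condition on the clean examples. The summands are independent, and the $i$th has mean $(\Gamma_\delta f)(x_i,y_i)$, where $\Gamma_\delta f=(1-\delta)f+\delta\bar f$.

Since $\operatorname{Var}f(x_i,\tilde y_i)\le p\,d(x_i,y_i)$, the $i$th summand has variance at most $(1-\delta)^2\kappa\,d(x_i,y_i)$. Jensen's inequality for the conditional means gives
$$\mathbb E(F_\delta f)^2\le P\left[(\Gamma_\delta f)^2+(1-\delta)^2\frac\kappa b\,d\right].$$
In part 1 the coefficient of $d$ equals $\delta(1-\delta)$. The claim follows from
$$\Gamma_\delta(f^2)-(\Gamma_\delta f)^2=\delta d-\delta^2(\bar f-f)^2\ge\delta(1-\delta)d.$$
Part 2 follows from $d\le2f^2+2\overline{f^2}$. ∎

For a bounded $\xi\ge0$, write $\operatorname{Ent}\xi=\mathbb E[\xi\ln\xi]-\mathbb E\xi\ln\mathbb E\xi$.

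**Lemma 3.** *For $a\ge0$, $\operatorname{Ent}\xi\le4\operatorname{Ent}(\xi+a)+2a$.*

*Proof.* Assume $a>0$. Put $q=\mathbb E\xi+a$ and $\psi(v)=v\ln(v/q)-v+q\ge0$. Then $\operatorname{Ent}(\xi+a)=\mathbb E\psi(\xi+a)$, and $\operatorname{Ent}\xi=\mathbb E\psi(\xi)-\psi(\mathbb E\xi)\le\mathbb E\psi(\xi)$.

For $v\ge q$, monotonicity gives $\psi(v)\le\psi(v+a)$. For $v<q$,
$$\psi(v)\le\frac{(q-v)^2}{q}\le\frac{2(q-v-a)_+^2+2a^2}{q}\le4\psi(v+a)+2a.$$
The first inequality uses $\ln x\le x-1$. The last uses $a\le q$ and $\psi''\ge1/q$ on $(0,q]$. Take expectations. ∎

*Proof of Lemma 1.* Put $b=\lfloor m/(8t)\rfloor$ and $\delta=\kappa/(\kappa+b)$. Then $b\ge\max\{1,\kappa,m/(16t)\}$. Given $P$, let $(X,Y)\sim P$, let $Y_\delta$ be $Y$ passed through $\Gamma_\delta$, and let $Z_1\sim P_p^b$.

**Step 1: a block dominates a slightly noisy example.** Consider two priors on tasks. Let $Q_0,Q_1$ be the laws they induce on $(X,Y_\delta)$, and $\tilde Q_0,\tilde Q_1$ the laws they induce on $Z_1$. Put $Q_s=(1-s)Q_0+sQ_1$, and define $\tilde Q_s$ likewise. For $0<s<1$, Lemma 2(1) gives
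$$\sum\frac{(Q_1-Q_0)^2}{Q_s}=\sup_f\{2(Q_1-Q_0)f-Q_sf^2\}\le\sup_F\{2(\tilde Q_1-\tilde Q_0)F-\tilde Q_sF^2\}=\sum\frac{(\tilde Q_1-\tilde Q_0)^2}{\tilde Q_s}.$$
By Taylor's formula,
$$\mathrm{KL}(Q_1\|Q_0)=\int_0^1(1-s)\sum\frac{(Q_1-Q_0)^2}{Q_s}\,ds.$$
Hence $\mathrm{KL}(Q_1\|Q_0)\le\mathrm{KL}(\tilde Q_1\|\tilde Q_0)$. Apply this to the conditional law of $P$ given $U$ and to its marginal law. Averaging over $U$ yields
$$I(U;X,Y_\delta)\le I(U;Z_1).$$

**Step 2: removing the remaining noise.** Condition on $X=x$. Put $\xi_y=\Pr(Y=y\mid U,X=x)$ and $a=\kappa/(b|\mathcal Y|)$. Then
$$I(U;Y\mid X=x)=\sum_y\operatorname{Ent}\xi_y,\qquad I(U;Y_\delta\mid X=x)=(1-\delta)\sum_y\operatorname{Ent}(\xi_y+a).$$
Apply Lemma 3 and use $\delta\le1/2$. Averaging over $x$, adding $I(U;X)$ and applying Step 1 gives
$$I(U;X,Y)\le8I(U;Z_1)+2\kappa/b.\tag{1}$$
This holds for every joint law of $(U,P)$.

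**Step 3: tensorization.** Given $P$, draw independent noisy blocks $Z_1,\dots,Z_{8t}$ and independent observations $O_1,\dots,O_{8t}$. Each $O_i$ is a clean example with probability $1/8$ and a blank otherwise.

Conditioning on $(O_{<i},Z_{>i})$ changes only the law of $(U,P)$. Telescoping and (1) therefore give
$$I(U;O_{1:8t})-I(U;Z_{1:8t})=\sum_{i=1}^{8t}\big[I(U;O_i\mid O_{<i},Z_{>i})-I(U;Z_i\mid O_{<i},Z_{>i})\big]\le\frac{2\kappa t}b.$$
The number of nonblank observations is binomial with integer mean $t$. It is therefore at least $t$ with probability at least $1/2$ (Kaas and Buhrman 1980), so $I(U;O_{1:8t})\ge I(U;S)/2$. Since $8tb\le m$, we conclude that
$$I(U;S)\le2I(U;Z)+4\kappa t/b\le2I(U;Z)+64\kappa t^2/m.\qquad∎$$

## B Detailed Analysis of the Upper Bounds

Randomized meta-learners form a compact convex subset of a finite-dimensional space. The excess risk is continuous and affine in the meta-learner, and affine in the prior on instances. By the minimax theorem (Fan 1953), it suffices to bound the Bayes excess risk for every finitely supported prior.

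Fix such a prior, and define:

- $U\in\mathcal H$, a skyline learner for the random instance;
- $T$, its annotator, and $W$, the data selected by Algorithm 1;
- $S=(X_s,Y_s)_{s\le2n}$, a clean sample from the test task;
- $Z$, a sample of $m$ further examples from the test task with noise $\Gamma_p$;
- $Z'$, a sample of $m$ examples with noise $\Gamma_p$ from a fresh task drawn from $\alpha\Pi+(1-\alpha)\nu$.

Jointly with the instance and $W$, the sample $S$ is distributed as validation task $j+1$, where we imagine one additional validation task. Given $T$, a copy of $Z'$ can be generated from training task $i+1$ using the matrices $R_x$. The chain rule, averaged over $j$ or $i$, gives
$$I(U;S\mid W)\le\frac D{N+1},\qquad I(T;S\mid W)\le\frac K{N+1},\qquad I(U;Z'\mid W,T)\le\frac DM.\tag{2}$$

**Lemma 4.** *Under any joint law of $(W,U,S)$, let $\hat Y_s$ be the most probable value of $Y_s$ given $C_s=(W,S_{<s},X_s)$. Then*
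$$\frac1r\sum_{s=n+1}^{n+r}\big[\Pr(\hat Y_s\ne Y_s)-\Pr(U(S_{\le n},X_s)\ne Y_s)\big]\le\sqrt{\frac{I(U;S\mid W)}{2r}}.$$

*Proof.* Let $\pi$ and $\pi_U$ be the laws of $Y_s$ given $C_s$ and given $(C_s,U)$. The prediction $y=U(S_{\le n},X_s)$ is determined by $(C_s,U)$, and $\pi_U(y)\le\pi(\hat Y_s)+\mathrm{TV}(\pi_U,\pi)$. By the inequalities of Pinsker and Jensen, the $s$th summand is at most $\sqrt{I(U;Y_s\mid C_s)/2}$. These informations sum to at most $I(U;S\mid W)$. Apply Cauchy–Schwarz. ∎

For the true law, the left side is exactly the Bayes excess risk of Algorithm 1.

*Proof of Theorem 1.* Condition on $(W,T)$. Let $A_U$ and $Q_U$ be the laws of $Z$ and $Z'$ given $U$, and let $Q$ be the law of $Z'$. The mixture assumption gives $A_U\le Q_U/\alpha$. With $f=Q_U/Q$,
$$\mathrm{KL}(A_U\|Q)\le\ln\frac e\alpha+A_U(\ln f-1)_+\le\ln\frac e\alpha+\frac1\alpha Q[f\ln f-f+1].$$
The last integral is $\mathrm{KL}(Q_U\|Q)$. Since $Q$ does not depend on $U$, averaging and (2) give
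$$I(U;Z\mid W,T)\le\ln\frac e\alpha+\frac D{\alpha M}.$$
Now apply Lemma 1 conditionally on $(W,T)$, with $t=2n$:
$$I(U;S\mid W)\le I(T;S\mid W)+I(U;S\mid W,T)\le\frac K{N+1}+2\ln\frac e\alpha+\frac{2D}{\alpha M}+256J.$$
Together with the first bound in (2), this gives $I(U;S\mid W)\le256\Lambda$. Lemma 4 finishes the proof. ∎

*Proof of Theorem 3.* Let $b=\lfloor m/(2n)\rfloor\ge m/(4n)$, and let $f$ be the indicator of a set of samples of size $2n$. Evaluate $F=F_0^{\otimes2n}f$ on $2n$ disjoint noisy blocks of size $b$. It is unbiased for $P^{2n}f$.

By Lemma 2(2), $F_0$ is a contraction from $L^2(\mu_P)$ to $L^2(P_p^b)$. Its tensor powers are contractions as well. Hence, for every $P$,
$$\mathbb EF^2\le(1+4\kappa/b)^{2n}\le e^{32J}.$$

Keep $Q_U,Q$ from the previous proof. Let $Q_U^c,Q^c$ be the corresponding laws of $2n$ clean examples. Cauchy–Schwarz gives
$$|(Q_U^c-Q^c)f|=|(Q_U-Q)F|\le\sqrt{2(Q_U+Q)F^2}\,\Big(\sum(\sqrt{Q_U}-\sqrt Q)^2\Big)^{1/2}\le2e^{16J}\sqrt{\mathrm{KL}(Q_U\|Q)}.$$
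By (2), $\mathbb E\,\mathrm{TV}(Q_U^c,Q^c)\le2e^{16J}\sqrt{D/M}$.

Let $A_U^c\le Q_U^c/\alpha$ be the law of $S$ given $(W,T,U)$. Set $S'=S$ with probability $\min\{1,Q^c(S)/(\alpha A_U^c(S))\}$, and otherwise set $S'$ to a fixed sample. The probability of replacement is
$$\eta=\mathbb E\sum(A_U^c-Q^c/\alpha)_+\le\frac{2e^{16J}}\alpha\sqrt{\frac DM}.$$

The conditional law of $S'$ is at most $Q^c/\alpha$ plus a point mass. This measure does not depend on $U$ and has mass at most $2/\alpha$, so $I(U;S'\mid W,T)\le\ln(2/\alpha)$. Also, $S'$ is determined by $S$ and one bit, so $I(T;S'\mid W)\le K/(N+1)+\ln2$.

Apply Lemma 4 to $S'$ and run the resulting predictor on $S$. This increases the excess risk by at most $2\eta$. ∎

## C Detailed Analysis of the Lower Bounds

### C.1 The Construction

Each task has a key that determines how to predict. Rare positive labels reveal an encrypted copy of the key, and the skyline knows how to decrypt it.

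Fix integers $1\le k\le\ell\le n/96$ and $G\ge1$, and put $\tau=48\ell/n\le1/2$. A task is indexed by:

- a group $g\in[G]$;
- a vector $u=(\sigma,u')\in\mathbb F_2^k\times\mathbb F_2^\ell$;
- a key $z\in\mathbb F_2^k$ and an auxiliary vector $w\in\mathbb F_2^{n-7}$.

Each example is a *beacon* or a *payload* with equal probability. Its input displays its type and $g$.

A beacon has a uniform input $(a,c)\in\mathbb F_2^{k+\ell}\times\mathbb F_2$. Its label is $1$ with probability $\tau\mathbf 1\{\langle a,u\rangle=c\}$. There are two versions of the payload.

- **Version A.** The input is a uniform $i\in[k]$. The label equals $z_i$ with probability $1/2+\gamma$, where $\gamma>0$ and $\gamma^2\le k/(32n)$.
- **Version B.** The input is a uniform $(v,v')\in\mathbb F_2^k\times\mathbb F_2^{n-7}$, and the label is $\langle v,z\rangle+\langle v',w\rangle$. In this version, each beacon input also displays a fresh uniform $v'$ and the bit $\langle v',w\rangle$.

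For $\omega\in(\mathbb F_2^k)^G$, the distribution $\Pi_\omega$ draws $g,u,w$ independently and uniformly, and sets $z=\sigma+\omega_g$. The distribution $\Pi^\circ$ draws $z$ independently and uniformly as well.

The learner $h_\omega$ solves the equations $\langle a,u\rangle=c$ supplied by the positive beacons and computes $z=\sigma+\omega_g$. For any fixed nonzero vector $d$, an example is a positive beacon with $\langle a,d\rangle=1$ with probability $\tau/8$. A union bound shows that $n$ shots fail to determine $u$ with probability at most
$$2^{k+\ell}(1-\tau/8)^n\le(4e^{-6})^\ell<0.01.$$
In version B, once $z$ is known, every shot supplies a uniform linear equation on $w$. These equations fail to determine $w$ with probability at most $2^{-7}<0.01$.

The learner $h_\omega$ predicts the decoded label on payloads. On beacons it predicts $0$, which is optimal even when the task is known. We take $\mathcal H=\{h_\omega\}$, so that $\ln|\mathcal H|\le kG$.

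### C.2 Hiding the Key

A family of instances with targets $\Pi_\omega$ is *hiding* if changing any one block $\omega_g$ changes the law of the training and validation data by at most $0.02$ in total variation.

**Lemma 5.** *On a hiding family with uniform $\omega$, every meta-learner has average excess risk at least $\gamma/5$ in version A. In version B it has average excess risk greater than $1/10$, provided $r\le k-8$.*

*Proof.* Let $g$ be the group of the test task. Replace the training and validation data by data generated with $\omega_g$ set to zero, leaving the test task unchanged. This changes probabilities by at most $0.02$. After the replacement, the pair $(z,w)$ of the test task is uniform and independent of those data and of $(g,u)$. We show that the prediction on a payload query then differs from the optimal label with probability at least $1/4$.

In version A, flipping $z_i$ changes the law of at most $2n$ shots by KL divergence at most
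$$2n\cdot\frac1{2k}\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16n\gamma^2}k\le\frac12.\tag{3}$$
By Pinsker's inequality, every guess of $z_i$ is wrong with probability at least $1/4$.

In version B, the shots supply $n+r$ linear equations on $(z,w)\in\mathbb F_2^{k+n-7}$. The query vector lies in their span with probability at most $2^{r+7-k}\le1/2$. Outside that span, its label is conditionally uniform.

Under the original law, the probability is therefore at least $0.23$ in both versions. The excess risks over $h_\omega$ are at least $\frac12\cdot2\gamma(0.23-0.01)$ and $\frac12(0.23-0.02)$, respectively. ∎

Suppose that changing one block of $\omega$ changes the law of one observed training task by at most $\Delta/G$ in total variation. A validation task belongs to the affected group with probability $1/G$. The family is therefore hiding whenever
$$(N+M\Delta)/G\le0.02.\tag{4}$$

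**Lemma 6.** *In either version, the OOD distributions and annotators can be chosen to give any one of the following:*

- *(a) $\Delta=\alpha$;*
- *(b) $\Delta=0$, if $\alpha\le2^{-k}$;*
- *(c) $\Delta=0$, if $kG\le K$;*
- *(d) $\Delta=\alpha e^{-\ell/5}$, if $\ell\le J/4000$.*

*Proof.* Except in (c), the only annotator is $\Gamma_p$.

(a) Take $\nu=\Pi^\circ$. Only target tasks in the affected group change.

(b) Since $\Pi_\omega\le2^k\Pi^\circ$, the measure $\nu=(\Pi^\circ-\alpha\Pi_\omega)/(1-\alpha)$ is a probability distribution. The training mixture is then $\Pi^\circ$ for every $\omega$.

(c) Take $\nu=\Pi_\omega$. On payloads, the annotator adds $(\omega_g)_i$ to the label in version A, or $\langle v,\omega_g\rangle$ in version B. It then applies $\Gamma_p$ to every label. Label swaps commute with $\Gamma_p$, so these at most $2^{kG}$ annotators have level $p$. The annotated payloads have effective key $z+\omega_g=\sigma$, so the training law does not depend on $\omega$.

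(d) Take $\nu=\Pi^\circ$. Under $\Pi_\omega$, the triple $(g,z,w)$ is uniform. Given this triple, $\sigma=z+\omega_g$ is fixed and $u'$ is uniform.

Put $\theta=(1-p)\tau/2$ and $q=p/2+\theta\in[p/2,1/2]$. A noisy beacon label equals $1$ with probability $q+\theta(-1)^{\langle a,u\rangle+c}$. Let $Q$ be the law of one noisy example with this probability replaced by $q$. The law $Q$ depends only on $(g,z,w)$, and the likelihood ratio of one example is
$$L_u=1+\mathbf 1_{\rm beacon}\,(-1)^{\langle a,u\rangle+c}\,\frac{\theta(\tilde y-q)}{q(1-q)}.$$
Orthogonality of characters gives
$$Q[L_uL_{\tilde u}]=1+\beta\mathbf 1\{u=\tilde u\},\qquad \beta=\frac{\theta^2}{2q(1-q)}\le\frac{\tau^2}{2\kappa}.$$
Average the law of the $m$ examples over $u'$. Its $\chi^2$ divergence from $Q^m$ is
$$2^{-\ell}\big((1+\beta)^m-1\big)\le2^{-\ell}\exp(1152\ell^2/J)\le e^{-2\ell/5}.$$
Its total variation distance from $Q^m$ is thus at most $\frac12e^{-\ell/5}$, for every $\omega_g$. A training task is a target task in the affected group with probability $\alpha/G$. The triangle inequality finishes the proof. ∎

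*Remark.* For large $J$, fix $(g,z,w)$, take $k=\ell=\lfloor J/4000\rfloor$, and let $U=\sigma$ with $u$ uniform. Then $n$ clean examples carry $\Omega(J)$ nats about $U$ by Fano's inequality. By the $\chi^2$ bound, $m$ noisy examples carry at most $e^{-2\ell/5}$ nats. The additive term in Lemma 1 is therefore optimal up to a constant.

### C.3 Proof of Theorem 2

**The case $\lambda\ge2\cdot10^6$.** Put $k=\lfloor\lambda/20000\rfloor\ge100$. Then $D/(N+1)\ge20000k$. At least one summand in the definition of $\Lambda$, or of $\Lambda^\circ$ when that applies, is at least $5000k$.

Unless stated otherwise, take $\ell=k$ and $G=\lfloor D/k\rfloor\ge D/(2k)$. This gives $N/G\le10^{-4}$.

- If $D/(\alpha M)\ge5000k$, use Lemma 6(a). Then $M\Delta/G\le1/2500$.
- If $\ln(e/\alpha)\ge5000k$, then $\alpha\le2^{-k}$. Use Lemma 6(b).
- If $K/(N+1)\ge5000k$, use Lemma 6(c) with $G=\lfloor\min\{D,K\}/k\rfloor\ge2500(N+1)$.
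- If $J\ge5000k$ and $\alpha M\le De^{J/10^5}$, use Lemma 6(d) with $\ell=\lfloor J/4000\rfloor\ge k$. Here $\ell\le n/96$ because $J\le n/16$. Since $J\le8000\ell$ and $\ell\ge100$,
$$M\Delta/G\le2k\,e^{0.08\ell-0.2\ell}\le2\ell e^{-0.12\ell}<0.002.$$

In every case (4) holds and $\ln|\mathcal H|\le D$. Version A with $\gamma^2=k/(32n)$ proves part 1. Version B proves part 2, because $r\le\lambda/40000$ implies $r\le k-8$.

**The case $\lambda<2\cdot10^6$, $\alpha\le1/2$ and $n\ge96$.** Use version A and Lemma 6(b), with
$$k=\ell=1,\qquad G=\lfloor D\rfloor,\qquad\gamma^2=\frac{\min\{1,G/(N+1)\}}{20000n}.$$
The training law does not depend on $\omega$. By (3) and convexity, changing one block of $\omega$ changes the validation law by KL divergence at most $16Nn\gamma^2/G\le0.0008$. Pinsker's inequality shows that the family is hiding.

Since $\lambda\le\min\{2\cdot10^6,D/(N+1)\}$, Lemma 5 gives $\mathcal E_r\ge\gamma/5\ge c\sqrt{\lambda/n}$. ∎

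## D Proof of Corollary 1

Put $\rho=B/D$ and $m_*=\lceil n\sqrt\rho\rceil$. Both $\rho$ and $n$ are at least $C_p$, which we take sufficiently large. In particular, $m_*\ge16(1+\kappa)n$.

For the upper bound, choose $m=m_*$ and $M=\lfloor B/m_*\rfloor\ge1$. Then $\Lambda=O_p(n/\sqrt\rho)$, and Theorem 1 gives $\mathcal E_n=O_p(\rho^{-1/4})$.

For the lower bound, consider any pair with $Mm\le B$.

- If $m>m_*$, then $D/M\ge n/\sqrt\rho$. Hence $\lambda\ge n/\sqrt\rho\ge\sqrt n$.
- If $m\le m_*$, give the meta-learner $B$ tasks of size $m_*$, which can only help it. Now $J\ge\kappa n/(2\sqrt\rho)\ge\kappa\sqrt n/2$. For large $C_p$ we have $B/D\le n\le e^{J/10^5}$, so $\lambda\ge J$.

In both cases Theorem 2(1) gives $\mathcal E_n=\Omega_p(\rho^{-1/4})$.

For $p=0$, choose $m=16n$ and $M=\lfloor B/(16n)\rfloor$. Then $\Lambda\le1+32n/\rho\le33n/\rho$, and Theorem 1 gives $\mathcal E_n=O(\rho^{-1/2})$. ∎
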